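\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[A short proof of identification under sample selection]%
{A short proof of identification under \\ sample selection with categorical outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, I give a short proof of the theorem of Boussim (2025) that a
binary instrument identifies the distribution of a categorical outcome under
sample selection, provided that a local logistic association parameter does not
depend on the instrument. In that model, the reciprocal of a category's share in
the selected population is an affine function of the probability of not being
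selected. The instrument reveals two points on this line. The intercept gives
the latent probability of the category, and the slope then gives the association
parameter. The proof is self-contained and does not need the interiority
condition of the original statement.
\end{abstract}

\maketitle

\section{Introduction}

When an outcome is recorded only for people who select into a sample, its
observed distribution can differ from its distribution in the population. The
classical correction of \citet{heckman1979} assumes Gaussian errors.
\citet{cfl} (henceforth CFL) instead describe the dependence between outcome and
selection by a local Gaussian correlation, which a binary instrument is assumed
not to affect. This leads to two nonlinear equations in two unknowns, and
uniqueness follows from the global univalence theorem of \citet{gale1965}.
\citet{cfhw} use the same method for a binary treatment.

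\citet{boussim2025} adapts the strategy of CFL to unordered categories, with the
bivariate logistic distribution of \citet{ali1978} in place of the Gaussian one.
The main result of that paper, its Theorem~1, is that the latent category
probabilities and the association parameters are point identified. The original
proof, which is the only earlier one I know, is an elementary computation in
three steps. It eliminates the association parameters to find the logit of each
category probability. It then solves a coupled nonlinear system to convert these
logits into log odds against a baseline category. Finally, it substitutes back.

I replace this computation with one observation: in suitable coordinates, the two
equations for a category say that a straight line passes through two observed
points. This also removes the restriction that the association parameters lie in
$(-1,1)$. The argument does not rely on the representation lemma of
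\citet{boussim2025}, which needs a correction explained below. I consider only
identification, and make no claim about the estimator proposed in that paper.

The ingredients are known. The identity I use is a rearrangement of the textbook
formula for the Ali--Mikhail--Haq (AMH) copula \citep{nelsen2006}. Selection
corrections that are linear in the selection probability go back to
\citet{olsen1980}, and \citet{brinch2017} identify such a line from the two
values of a binary instrument; see also \citet{kline2019}. In those papers the
linear quantity is a conditional mean. My contribution is to notice that the
same reasoning proves Boussim's theorem when it is applied to the
\emph{reciprocal} of a conditional probability.

Section~\ref{sec2} states the identity. Section~\ref{sec3} describes the model
and states the theorem, and Section~\ref{sec4} concludes. The Appendix contains
the two proofs.

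\section{Linear form of the local logistic representation}
\label{sec2}

Let $\Lambda(u)=1/(1+e^{-u})$ and
\[
\Lambda_2(u,v,\omega)=\frac{1}{1+e^{-u}+e^{-v}+(1-\omega)e^{-u-v}}.
\]
For $\omega\in[-1,1]$, this is the AMH bivariate logistic distribution function.
I use only the formula, so $\omega$ may be any real number for which the
denominator is nonzero. Consider two events with probabilities $x,s\in(0,1)$ and
joint probability $p$. Following \citet{boussim2025}, call $\omega$ their
\emph{local association} if
\begin{equation}
\label{llr}
p=\Lambda_2\big(\Lambda^{-1}(x),\Lambda^{-1}(s),\omega\big).
\end{equation}

\begin{lemma}
\label{lem}
Let $x,s\in(0,1)$, $p\ge 0$ and $\omega\in\R$. Then \eqref{llr} holds if and
only if $p>0$ and
\begin{equation}
\label{line}
\frac{s}{p}=\frac1x+\omega\Big(1-\frac1x\Big)(1-s).
\end{equation}
\end{lemma}

The coefficient of $\omega$ in \eqref{line} is nonzero, so the local association
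exists exactly when $p>0$, and it is then unique. Lemma~1 of
\citet{boussim2025} asserts that it always lies in $[-1,1]$. This is not so,
because the AMH family covers only a limited range of dependence, as is well
known \citep{nelsen2006}. For $x=s=1/2$, equation \eqref{llr} reads
$p=1/(4-\omega)$. The values $\omega\in[-1,1]$ therefore give only
$p\in[1/5,1/3]$, whereas every $p\in[0,1/2]$ can occur. The original
identification theorem is unaffected, since it takes $|\omega|<1$ as a
hypothesis.

\section{Model and identification}
\label{sec3}

The model is that of \citet{boussim2025}. The latent outcome $Y^*$ takes values
in $\{c_1,\dots,c_q\}$, $q\ge2$, with positive probabilities
$\pi_k=\PP(Y^*=c_k)$. Positive probability vectors $\pi$ correspond one to one
with vectors of log odds $\mu\in\R^{q-1}$ through the usual multinomial
parametrization
\begin{equation}
\label{softmax}
\mu_k=\log\frac{\pi_k}{\pi_q},\qquad
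\pi=\frac{(e^{\mu_1},\dots,e^{\mu_{q-1}},1)}{1+\sum_{j=1}^{q-1}e^{\mu_j}}.
\end{equation}
The instrument is $Z\in\{0,1\}$. For each $z$, a latent and possibly
multivariate variable $U_z$ defines the potential selection indicator
$S_z=1_{\{U_z\ge0\}}$. One observes $Z$ and $S=S_Z$, together with $Y=Y^*$ when
$S=1$. The observed distribution thus determines
\[
s_z=\PP(S=1\mid Z=z),\qquad p_{k,z}=\PP(Y=c_k,\,S=1\mid Z=z).
\]

\begin{assumption}
\label{ass1}
The instrument satisfies the following conditions.
\begin{itemize}
\item Independence: $(Y^*,U_z)\perp Z$ for $z=0,1$.
\item Non-degeneracy: $\PP(S=1)$ and $\PP(Z=1\mid S=1)$ lie in $(0,1)$.
\item Relevance: $s_0<s_1<1$.
\end{itemize}
\end{assumption}

Non-degeneracy gives $\PP(S=1,Z=z)>0$ for both values of $z$, so
$0<s_0<s_1<1$. Independence gives $s_z=\PP(S_z=1)$ and
$p_{k,z}=\PP(Y^*=c_k,\,S_z=1)$.

\begin{assumption}[Selection--sorting exclusion]
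\label{ass2}
For each $k<q$, the events $\{Y^*=c_k\}$ and $\{S_z=1\}$ have a local
association $\omega_k$ that is the same for $z=0$ and $z=1$.
\end{assumption}

By the definition of local association, the true parameters then satisfy
\begin{equation}
\label{sys}
p_{k,z}=\Lambda_2\big(\Lambda^{-1}(\pi_k),\Lambda^{-1}(s_z),\omega_k\big),
\qquad z\in\{0,1\},\quad k=1,\dots,q-1.
\end{equation}
With $\pi$ expressed in terms of $\mu$ by \eqref{softmax}, this is system~(2) of
\citet{boussim2025}.

\begin{theorem}
\label{thm}
Under Assumptions~\ref{ass1} and~\ref{ass2}, the true $(\mu,\omega)$ is the only
solution of \eqref{sys} in $\R^{q-1}\times\R^{q-1}$. Hence $(\mu,\omega)$ is
point identified, and so is the latent distribution $\pi$, which is given by
\eqref{softmax}.
\end{theorem}

If in addition $|\omega_k|<1$ for all $k$, the true parameter is in particular
the only solution in $\R^{q-1}\times(-1,1)^{q-1}$. This is Theorem~1 of
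\citet{boussim2025}.

The proof also shows how to read the parameters from the data. Let
\[
r_{k,z}=\frac{s_z}{p_{k,z}}=\frac{1}{\PP(Y=c_k\mid S=1,Z=z)},
\]
and draw the line through the two points $(1-s_z,\,r_{k,z})$. Its slope and
intercept are
\[
b_k=\frac{r_{k,0}-r_{k,1}}{s_1-s_0},\qquad a_k=r_{k,1}-b_k(1-s_1),
\]
and, for $k<q$,
\begin{equation}
\label{closed}
\pi_k=\frac1{a_k},\qquad \omega_k=\frac{b_k}{1-a_k}.
\end{equation}
These expressions are algebraically equivalent to those in the original proof.
The intercept is the value of the line where everyone is selected.
Identification at infinity \citep{chamberlain1986} needs an instrument that
approaches this point. Here the line carries one to it from any two distinct
selection probabilities.

The next example shows that Assumptions~\ref{ass1} and~\ref{ass2} do not imply
$|\omega_k|<1$, so that dropping this condition enlarges the scope of the
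theorem. Let $Y^*$, $Z$ and $V$ be independent and uniform on $\{c_1,c_2\}$,
$\{0,1\}$ and $[0,1]$, respectively. Put $U_z=h_z(Y^*)-V$, where
\[
h_0(c_1)=\tfrac13,\quad h_0(c_2)=\tfrac23,\qquad
h_1(c_1)=\tfrac35,\quad h_1(c_2)=\tfrac9{10}.
\]
Then $(s_0,s_1)=(1/2,3/4)$ and $(p_{1,0},p_{1,1})=(1/6,3/10)$.
Assumption~\ref{ass1} holds, and \eqref{line} gives local association $-2$ at
both values of $z$. The two observed points are $(1/2,3)$ and $(1/4,5/2)$. They
lie on the line $t\mapsto2+2t$, so \eqref{closed} returns the true values
$\pi_1=1/2$ and $\omega_1=-2$.

\section{Conclusion}
\label{sec4}

Identification in the local logistic selection model comes down to the fact that
two points determine a line. Each non-baseline category has its own line, and
the two values of the instrument supply the points. No system linking the
categories has to be solved, and no bound on the association parameters is
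needed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

For $u=\Lambda^{-1}(x)$ and $v=\Lambda^{-1}(s)$, the denominator of
$\Lambda_2(u,v,\omega)$ is
\[
(1+e^{-u})(1+e^{-v})-\omega e^{-u}e^{-v}
=\frac1{xs}-\omega\Big(\frac1x-1\Big)\Big(\frac1s-1\Big).
\]
Equation \eqref{llr} says that $p>0$ and that this denominator equals $1/p$.
Multiplying by $s$ gives \eqref{line}. \qed

\subsection{Proof of Theorem \ref{thm}}

The true parameter solves \eqref{sys}. Let $(\mu,\omega)$ now be any solution,
with probability vector $\pi$, and fix $k<q$. By Lemma~\ref{lem}, the line
\[
t\longmapsto \frac1{\pi_k}+\omega_k\Big(1-\frac1{\pi_k}\Big)\,t
\]
passes through the two observed points $(1-s_z,\ s_z/p_{k,z})$, $z=0,1$. Since
$s_0\ne s_1$, only one line does so. Its intercept determines $\pi_k$, and since
$\pi_k<1$, its slope then determines $\omega_k$. This also determines
$\pi_q=1-\sum_{k<q}\pi_k$ and each $\mu_k=\log(\pi_k/\pi_q)$, so the solution is
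unique. \qed

\end{document}
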